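# Random Deep ReLU Networks Obey a Fourth-Root Law on Their Most Complex Line

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $L$ hidden layers of width $n$ can have $(n+1)^L$ activation patterns along a line of inputs. At initialization, a segment chosen in advance meets only linearly many patterns on average. We study random weights and a line chosen afterwards. When the input dimension is at least the width, the most complex line has $n^{(1/4+o(1))L}$ patterns, where the $o(1)$ vanishes as first the width and then the depth grow. Patterns are counted at any precision between $O(L\log n)$ and $n^{o(1)}$ bits. A typical network therefore already contains the sawtooth-like behavior that worst-case constructions build by hand. It cannot, however, approach the worst-case count on any line at this precision.

## 1 Introduction

The number of activation patterns along a line is a basic measure of what depth adds to a ReLU network. With well-chosen weights, every layer multiplies this number by the width [12, 17, 18]. Hanin and Rolnick showed that random weights behave very differently: the expected count is governed by the total number of neurons, however they are arranged in layers [8, 9]. Their experiments on lines and planes agree, and suggest that exponential complexity belongs only to atypical networks.

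These two accounts differ in two respects. The constructions choose both the weights and the line, while the average-case counts choose neither. The distinction matters when the input dimension is large, because a network then has many slices that sampling will never find. The bound of [9] on the total number of regions is exponential in the input dimension and says little about them.

We therefore ask how complex a *typical* network is on its *most complex* line. Our contributions are as follows.

- We prove that, with high probability, some line meets $n^{L/4-o(1)}$ activation regions, and that the output has as many linear pieces on it. No weight is changed or pruned.
- We prove an upper bound for all lines simultaneously. At any precision of $n^{o(1)}$ bits, no line meets more than $n^{L/4+O(\sqrt L)}$ regions. This holds in every input dimension, and even when the first layer is chosen adversarially.
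- Together, these bounds identify the growth rate in depth (Theorem 5).

| Weights | Line | Number of patterns |
|---|---|---|
| random | segment fixed in advance | linear in the number of neurons [8, 9] |
| random | most complex | $n^{(1/4+o(1))L}$ (this paper) |
| best possible | most complex | $(n+1)^L$ [17] |

The exponent comes from two obstructions. A random weight matrix prevents adjacent layers from both multiplying the count by their full size, which halves the useful depth. A line has only about $n$ degrees of freedom, which suffice to coordinate about $\sqrt n$ neurons per layer. The main work is to show that no line can circumvent these obstructions or profitably trade one against the other.

Section 2 gives definitions and three properties of random layers. Section 3 states and explains the main theorem. Section 4 constructs the complex line. The upper bound is proved in Appendix B, and the probabilistic lemmas in Appendices A and C.

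### 1.1 Relation to Prior Work

Maximal region counts are studied in [12, 16, 17, 18]. Our starting point is [9], together with its predecessor [8]. Expected counts along fixed paths have since been bounded for more general activations [6] and computed asymptotically for Gaussian networks [10, 13]. Özkan and Hirsch also study large deviations of the count for compositions of random tent maps [14]. In these probabilistic results, the path does not depend on the weights.

Our lower bound borrows several ideas. Steering a frozen network through its input is the subject of adversarial reprogramming [3], analyzed for random two-layer networks in [4]. Switching off neurons to select a useful subnetwork appears in [11, 21], and matching target weights by random subset sums appears in [15]. The function we embed is the sawtooth of [12, 18]. Our subset-sum lemma uses a second moment calculation related to [19], amplified by concentration as in [5].

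We also use the relation between zeros and spherical length [2], sign symmetry [1, 7], and standard Gaussian norm and concentration estimates [20].

## 2 How to Count Activation Patterns on a Line

### 2.1 Patterns at Finite Precision

Write $u_+=\max\{u,0\}$, applied coordinatewise. Our network has input $x\in\mathbb R^d$ and $L$ hidden layers of width $n$:
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=(z_l)_+.$$
Its scalar output is $W_{L+1}h_L+b_{L+1}$. All parameters are independent centered Gaussians. Weights have variance $2/\text{fan-in}$. Biases have a common variance in $[0,1]$, so zero biases are allowed.

**Definition 1 (Patterns at Precision $\varepsilon$).** *An input is $\varepsilon$-regular if every hidden pre-activation has absolute value in $[\varepsilon,1/\varepsilon]$. Its activation pattern is the vector of signs of these pre-activations. For a line $\ell\subset\mathbb R^d$, let $R_\varepsilon(\ell)$ be the number of distinct patterns at $\varepsilon$-regular points of $\ell$.*

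The following standard fact is proved by induction on $l$.

**Lemma 1 (Nested Intervals).** *The points of a line with a given pattern in the first $l$ layers form an interval. On this interval, $z_{l+1}$ is affine and has at most $n+1$ patterns.*

Throughout, $L$ is fixed and $n\to\infty$. "With high probability" means with probability tending to one. We assume $0<\varepsilon<1$ and
$$\lambda:=\log(n/\varepsilon)=n^{o(1)}.$$
Constants $c,C$ may depend on fixed parameters such as $L$, and $X\lesssim Y$ means $X\le\lambda^CY$. With high probability,
$$\|W_l\|\le3,\qquad\|b_l\|\le2\sqrt n\tag{1}$$
for $2\le l\le L$, and also for $l=1$ if $d\ge n$. Deterministic estimates are made on this event.

### 2.2 Three Properties of Random Layers

The first property limits the interaction between adjacent layers.

**Definition 2 (Kinks and Alternations).** *A curve $g:I\to\mathbb R^n$ is $p$-kinked if it is obtained from an affine curve of norm at most $(n/\varepsilon)^3$ by taking positive parts in at most $p$ coordinates. We call these coordinates kinked. For $f:I\to\mathbb R$, let $\operatorname{alt}_\varepsilon(f)$ be the number of sign changes of $f$ among the points where $|f|\ge\varepsilon$.*

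**Lemma 2 (Kinks Pay for Oscillations).** *With high probability, for every $2\le l\le L$, every $p$ and every $p$-kinked curve $g$, the numbers $c_j=\operatorname{alt}_\varepsilon((W_lg+b_l)_j)$ satisfy*
$$\sum_{j:\,c_j>\lambda^3}c_j\le\lambda^3p.$$

With hand-chosen weights, all $n$ neurons could oscillate about $p$ times. With random weights, they must share about $p$ oscillations between them.

**Lemma 3 (At Most One Sparse Layer).** *There is $\beta=\beta(L)>0$ with the following property. Call a layer sparse if fewer than $\beta n$ of its pre-activations are positive. With high probability, no $z_1\in\mathbb R^n$ for which all hidden pre-activations are nonzero produces two sparse layers.*

The third property links distant layers. A *segment starting at layer $l_0$* is any affine curve $z_{l_0}(s)$, $s\in[0,1]$, of norm at most $\sqrt n/\varepsilon$. Later layers are computed from it by the network.

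**Lemma 4 (Simultaneous Zeros Force Low Dimension).** *With high probability, the following holds for all $l_0\le l<l'\le L$, all segments starting at layer $l_0$, all integers $K\in[n^{1/4},n]$, and all powers of two $a\in[\varepsilon,2/\varepsilon]$. Let $Y$ be the set of $s$ at which*

- *each layer strictly between $l$ and $l'$ has at least $\beta n$ pre-activations that are $\ge\varepsilon$, and*
- *layer $l'$ has at least $K$ pre-activations in $[-a,a]$.*

*Then $h_l(Y)$ lies within distance $n^2a$ of a linear subspace of dimension at most $\lambda^2n/K$.*

These lemmas are proved in Appendix A.

## 3 Main Result

### 3.1 Formal Statement

**Theorem 5 (Fourth-Root Law).** *Fix $L\ge1$ and $\eta>0$, and let $\log(n/\varepsilon)=n^{o(1)}$. The following statements hold with high probability.*

*(a) For every input dimension and every choice of $W_1,b_1$,*
$$\max_\ell R_\varepsilon(\ell)\le\min\left\{n^{\lceil L/2\rceil+\eta},\ n^{L/4+8\sqrt L+12}\right\}.$$

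*(b) If the first layer is Gaussian as above, $d\ge n$ and $\varepsilon\le n^{-L-5}$, then*
$$\max_\ell R_\varepsilon(\ell)\ge n^{L/4-\eta}.$$
*For any $x_0$ of norm $\sqrt d$ fixed in advance, this many patterns occur on a segment within distance $o(\|x_0\|)$ of $x_0$. The output has at least $n^{L/4-\eta}$ linear pieces on that segment.*

### 3.2 Geometric Intuition

Suppose we try to build a sawtooth with $K$ neurons per layer. Each layer folds an interval about $K$ times, and the next layer must respond in the same way on every fold. Lemma 2 shows that the direct random weights will not cooperate.

The effective weights between layers $l$ and $l+2$ are more flexible. They are sums over the active neurons of layer $l+1$, and the input can turn almost $n$ of those neurons on or off. This gives enough subset sums to prescribe almost $n$ effective weights. Coordinating $K$ neurons with $K$ others requires $K^2$ weights. Thus we can take $K\approx\sqrt n$ in every second layer, for a total of $n^{L/4}$ patterns.

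The upper bound distinguishes three regimes, according to the number $K$ of neurons that repeatedly change sign together. By Lemma 4, earlier layers have effective dimension $\rho\approx n/K$ at the points where this happens.

- If $K\le n^{1/2}$, two layers multiply the count by at most about $K$.
- If $K\ge n^{3/4}$, each layer multiplies it by at most about $\rho\le n^{1/4}$.
- In between, the count can grow by $\rho\le n^{1/2}$ in two layers, or by $K\le n^{3/4}$ in three.

Every regime gives a rate of at most $n^{1/4}$ per layer.

### 3.3 How Sharp Is Theorem 5?

The coefficient $1/4$ is exact. We do not know whether the term $O(\sqrt L)$ can be replaced by a constant.

The precision restriction in (a) cannot simply be dropped. For $L=2$ and $d\ge n$, choose the line $z_{1,i}(s)=Q^i(s-i)$ with $Q$ a large integer. At $s=i+\frac12$, neuron $j$ of the second layer has the sign of $(W_2)_{ji}$. This gives about $n^2/2$ sign changes, almost surely at distinct points once $s>2$. The pre-activations in this example range over exponentially many orders of magnitude in $n$ when measured by their ratio $Q^n$. Whether unlimited precision changes the coefficient $1/4$ is open. The lower bound (b) holds for the unrestricted count as well.

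## 4 Constructing a Line with Many Activation Regions

We now prove Theorem 5(b). Fix $\delta\in(0,1/8)$ and put
$$K=2\lfloor n^{1/2-2\delta}\rfloor,\qquad M=\lfloor n^{1-\delta}\rfloor,\qquad\Gamma=\lceil1/\delta\rceil+1,\qquad m=\lceil L/2\rceil.$$
For $1\le i\le m$, let $S_i$ be the first $K$ neurons of layer $l_i=L-2(m-i)$. These will compute the sawtooth. For $i<m$, let $T_i$ be the first $\Gamma M$ neurons of layer $l_i+1$. These will act as switches. Let $V$ be the union of all these sets.

A *mask* $D$ assigns $0$ or $1$ to each neuron. Replacing each ReLU by multiplication with its mask value gives an affine network. Write $J_A(D)$ for the Jacobian of its pre-activations on a set $A$ of neurons with respect to the input.

**Lemma 6 (A Point of Control).** *With high probability, there is an input $x^*$, chosen without using the outgoing weights of $V$ or the output layer, such that:*

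1. *$\|x^*-x_0\|=o(\sqrt n)$.*
2. *The pre-activations of $V$ vanish at $x^*$, and all others have absolute value in $[1/n,C\sqrt n]$.*
3. *$J_V(D)J_V(D)^T\succeq I$ for every mask $D$ that agrees outside $V$ with the pattern of $x^*$.*

**Lemma 7 (Rank-One Subset Sums).** *Fix $A>0$ and let $1\le q\le LK$. Let $G\in\mathbb R^{q\times\Gamma M}$ and $w_1,\dots,w_K\in\mathbb R^{\Gamma M}$ have independent standard Gaussian entries. Fix $v_j\in\mathbb R^q$ with $\sum_j\|v_j\|^2\le CnK^2$. With high probability, uniformly in the targets, some $\chi\in\{0,1\}^{\Gamma M}$ satisfies*
$$\|G\operatorname{diag}(\chi)w_j-v_j\|\le n^{-A}$$
*for at least $0.9K$ indices $j$.*

Both lemmas are proved in Appendix C. We use $A=L+6$.

### 4.1 Setting the Switches

Let $D^*$ agree with the pattern of $x^*$ outside $V$ and vanish on every $S_i$. We choose its values on $T_i$ in the order $i=m-1,\dots,1$. Step $i$ uses outgoing weights of $V$ only for the sets $S_{i'},T_{i'}$ with $i'\ge i$. In particular, those of $S_i\cup T_i$ are still independent Gaussians when this step begins.

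Write $l=l_i$. In the masked network, the pre-activations of $S_{i+2},\dots,S_m$ are affine functions of $z_{l+2}$. Their linear part $B$ has norm at most $C$ and vanishes on the coordinates $S_{i+1}$. Choose a matrix $O$ with $q=(m-i)K$ orthonormal rows, so that its first $K$ rows select the coordinates $S_{i+1}$ and the span of its other rows contains the rows of $B$.

A unit output from $j\in S_i$ changes $z_{l+2}$ by $\xi_j=W_{l+2}D^*_{l+1}W_{l+1}e_j$. If $\chi$ is the restriction of $D^*$ to $T_i$, then
$$O\xi_j=u_j+\frac2nG\operatorname{diag}(\chi)w_j.$$
Here $G$ and $w_j$ are as in Lemma 7. The vector $u_j$ collects the paths through neurons outside $T_i$. It is independent of $G$ and the $w_j$, and is centered Gaussian with covariance at most $(18/n)I$.

Give half the neurons of $S_i$ the sign $\varsigma_j=1$ and half the sign $\varsigma_j=-1$. Apply Lemma 7 to
$$v_j=\frac n2\left(\varsigma_jn^{-1/2}(\mathbf 1_K,0)-u_j\right).$$
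These targets satisfy the required norm bound with high probability. We obtain at least $0.4K$ *tuned* neurons of each sign. The effective weight of a tuned neuron is $\varsigma_jn^{-1/2}+O(n^{-A})$ on every neuron of $S_{i+1}$, and $O(n^{-A})$ on every neuron of the later sets $S_{i'}$.

### 4.2 Running the Sawtooth

Let $k=\lfloor K/5\rfloor$ and
$$\psi(u)=2k\sum_{a=0}^{k-1}\left[\left(u-\tfrac ak\right)_+-2\left(u-\tfrac{a+1/2}k\right)_++\left(u-\tfrac{a+1}k\right)_+\right].$$
This function maps each of the $2k$ equal subintervals of $[0,1]$ affinely onto $[0,1]$. Counting the middle terms twice, it uses $2k$ ReLUs of each sign. In each $S_i$, assign their thresholds $\theta_j$ to tuned neurons of the matching signs. In $S_m$, use any $4k$ neurons. Put
$$\alpha_1=n^{-4},\qquad\alpha_{i+1}=\frac{\alpha_i}{2k\sqrt n}.$$

Define an affine curve $y(s)\in\mathbb R^V$, $s\in[0,1]$, with the following coordinates:

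- $\alpha_1(s-\theta_j)$ on the used neurons of $S_1$;
- $-\alpha_i\theta_j$ on the used neurons of $S_i$, for $i>1$;
- $n^{-2}$ on switches with mask value $1$;
- $-n^{-2}$ on the rest of $V$.

By Lemma 6, there is an affine curve $x(s)$ with
$$J_V(D^*)(x(s)-x^*)=y(s),\qquad\|x(s)-x^*\|\le\|y(s)\|\le n^{-3/2}.$$

We check, layer by layer, that the actual network follows $D^*$ outside the used neurons. As long as it does, a pre-activation in $V$ equals its coordinate of $y(s)$ plus the effective weights applied to the outputs of earlier used neurons. Those outputs have total norm $O(n^{-7/2})$. They cannot change the sign of an unused neuron or a switch. Pre-activations outside $V$ move by $O(n^{-3/2})$ from their values at $x^*$, so their signs are also preserved.

The same induction, with the effective weights of §4.1, gives
$$z_j(x(s))=\alpha_i\left(\psi^{\circ(i-1)}(s)-\theta_j\right)+O(n^{-L-6})\tag{2}$$
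for every used neuron $j\in S_i$.

Now take the midpoints of the $(2k)^m$ equal subintervals of $[0,1]$. At each, the main term in (2) has absolute value at least $\alpha_m(2k)^{-m}/2\ge n^{-L-4}/2$. All these inputs are therefore $n^{-L-5}$-regular. The pattern of $S_i$ identifies which of the $2k$ subintervals contains $\psi^{\circ(i-1)}(s)$. These $m$ choices identify the midpoint, so the patterns are distinct. For small enough $\delta$, we have $(2k)^m/2\ge n^{L/4-\eta}$.

Finally, the pattern of $S_m$ changes in at least $(2k)^m/2$ of the gaps between midpoints, and $h_L$ has a kink in each such gap. The output weights are independent of our segment, so almost surely they cancel none of these kinks. This proves Theorem 5(b). $\square$

## 5 Conclusion

Counts on slices chosen in advance can miss an exponential dependence on depth that is already present at initialization. Optimizing over lines reveals this dependence, but at bounded precision recovers only one quarter of the worst-case exponent. Typical and extremal networks thus remain far apart even when each is examined on its most complex line. We have not determined the corresponding rate for unlimited precision, higher-dimensional slices, or trained hidden layers.

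## A Proofs of the Lemmas on Random Layers

### A.1 Proof of Lemma 2

First consider one random function on $[0,1]$,
$$f(s)=A(s)+\sum_{i=1}^pw_im_i(s-s_i)_+.\tag{3}$$
Here $A$ is any fixed affine function, $p\le n$, $s_i\in[0,1]$, $0\le m_i\le e^{C\lambda}$, and the $w_i$ are independent $N(0,2/n)$.

**The mean.** We claim that $\mathbb E\operatorname{alt}_{\varepsilon/2}(f)\le C\lambda$. Add an independent term with $s_0=-1$ and $m_0=\varepsilon/8$. With probability at least $1/2$, it changes $f$ by less than $\varepsilon/2$. It therefore suffices to bound the expected number of sign changes of the enlarged sum.

Put $v(s)=(m_i(s-s_i)_+)_{i\ge0}$ and $\Phi=\|v\|^2$. Then $\Phi''=2\|v'\|^2$ almost everywhere, and $\Phi,\Phi'$ lie in $[e^{-C\lambda},e^{C\lambda}]$. The spherical length of $v/\|v\|$ is at most
$$\int_0^1\sqrt{\frac{\Phi''}{\Phi}}\le\left(\int_0^1\frac{\Phi''}{\Phi'}\right)^{1/2}\left(\int_0^1\frac{\Phi'}{\Phi}\right)^{1/2}\le C\lambda.$$

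After division by its standard deviation, the enlarged sum is $X(s)+\mu(s)$, where $X(s)$ is standard Gaussian and $\mu=\sqrt{n/2}\,A/\|v\|$. Let $F$ be the standard normal distribution function. The probability of different signs at $s$ and $s'$ is at most
$$\frac{\angle(v(s),v(s'))}{\pi}+|F(\mu(s))-F(\mu(s'))|.$$
The first term follows from rotational invariance, since a linear function crosses a given level at most twice on a great circle. The second accounts for the change of level.

Since $\|v\|$ is convex, every set $\{\mu>u\}$ is an interval or the complement of one. Thus $F\circ\mu$ has total variation at most $2$. Summing over a partition and refining it proves the claim.

**The tail.** Reveal the $w_i$ as $s$ passes the points $s_i$. When an alternation is completed, the future of $f$ is again of the form (3), with independent unrevealed coefficients. By Markov's inequality, the conditional probability of another $\lceil2C\lambda\rceil$ alternations is at most $1/2$. Hence
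$$\mathbb P(\operatorname{alt}_{\varepsilon/2}(f)\ge u)\le2e^{-cu/\lambda}.$$

**Uniformity.** Rescale the domain of $g$ to $[0,1]$. Each coordinate of $W_lg+b_l$ has the form (3). Round $m_i$, $s_i$ and the affine parts to a grid of mesh $e^{-C\lambda}$, changing each function by at most $\varepsilon/2$. There are $e^{C\lambda p}$ choices of the kinked coordinates and their rounded data, and $e^{C\lambda}$ choices of each affine part.

Fix the former data. Let $X_j$ be the maximum of $\operatorname{alt}_{\varepsilon/2}$ for row $j$ over the rounded affine parts. The $X_j$ are independent, and $\mathbb P(X_j\ge u)\le e^{-2c'u/\lambda}$ for $u>\lambda^3$. Consequently,
$$\mathbb E\exp\left(c'X_j\mathbf 1_{\{X_j>\lambda^3\}}/\lambda\right)\le1+1/n.$$
The sum in the lemma exceeds $\lambda^3p$ with probability at most $e^{1-c'\lambda^2p}$. A union bound covers all data, layers and $p\ge1$. The case $p=0$ is immediate. $\square$

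### A.2 Proof of Lemma 3

Let $H=\sum_{i\le\beta n}\binom ni\le(e/\beta)^{\beta n}$, and fix $l<l'$. If layer $l$ is sparse, then $h_l$ belongs to one of at most $H$ coordinate subspaces of dimension at most $\beta n$.

A layer divides an affine space of this dimension into at most $H$ regions and is affine on each. Thus $h_{l'-1}$ belongs to one of at most $H^L$ affine spaces of dimension at most $\beta n$. These spaces are independent of layer $l'$.

On each space, layer $l'$ has at most $H$ patterns. Multiplying its neurons' incoming weights and biases by independent signs preserves their law and makes each pattern uniform. The probability that one is sparse is at most $H^22^{-n}$. The total failure probability is at most $L^2H^{L+2}2^{-n}$, which tends to zero for small $\beta$. $\square$

### A.3 Proof of Lemma 4

First round the segment's endpoints and the parameters $s$ to a grid of mesh $e^{-C\lambda}$. By (1), we may arrange that each layer moves by at most $\varepsilon/2$. It suffices to prove the conclusion for the rounded data, with distance $t=n^2a/2$, with "positive" in place of "$\ge\varepsilon$", and with $2a$ in place of $a$ in the definition of $Y$.

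Call a sequence of vectors *$t$-independent* if each is at distance at least $t$ from the span of its predecessors. If the conclusion fails, greedy selection gives $m=\lfloor\lambda^2n/K\rfloor+1$ points $s_i\in Y$ for which the $h_l(s_i)$ are $t$-independent. Note that $m\le\beta n/2$. There are at most $e^{C\lambda(n+m)}$ choices of the rounded segment and these points. Fix one, and condition on the biases and on all layers through $l$.

Reveal the vectors $z_{l+1}(s_i)$ in order. Given its predecessors, each is Gaussian with covariance $uI$ for some $u\ge2t^2/n$. Call $i$ *lost* if this vector has at least $\beta n$ positive coordinates and $h_{l+1}(s_i)$ lies within $\gamma t$ of the span of its predecessors. Here $\gamma>0$ is a small constant.

Fix the set of positive coordinates. Being lost then requires a projection of dimension $k\ge\beta n/2$ to have norm at most $\gamma t$. Bounding the Gaussian density by its maximum shows that this has probability at most
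$$\left(\frac{e\gamma^2n}{2k}\right)^{k/2}\le\left(\frac{e\gamma^2}{\beta}\right)^{\beta n/4}\le8^{-n}.$$
Summing over the $2^n$ sets, each index is lost with conditional probability at most $e^{-n}$. So at most $m/(2L)$ indices are lost, except with probability $2^me^{-nm/(2L)}$. If all the points belong to $Y$, the remaining vectors are $\gamma t$-independent.

Apply this step to each layer strictly between $l$ and $l'$. We retain at least $m/2$ vectors $h_{l'-1}(s_i)$ that are $\gamma^Lt$-independent. Reveal their images in layer $l'$ in order. Each has $K$ coordinates in $[-2a,2a]$ with conditional probability at most
$$\binom nK\left(\frac{Ca\sqrt n}{\gamma^Lt}\right)^K\le e^{-K}.$$
The failure probability for the fixed data is therefore at most $L2^me^{-nm/(2L)}+e^{-Km/2}$. Since $Km\ge\lambda^2n$ and $K/\lambda\to\infty$, this survives the union bound over the data, the layers, $K$ and $a$. $\square$

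## B Proof of the Upper Bound in Theorem 5

Assume (1) and the conclusions of Lemmas 2–4. The rest of the argument is deterministic.

An *$(r,K)$-configuration* consists of $r$ consecutive layers, a segment starting at the first of them, and a finite set $Z\subset[0,1]$ with the following properties in those layers:

- all points of $Z$ are $\varepsilon$-regular and have no sparse layer;
- their patterns are distinct;
- at most $K$ neurons take both signs on $Z$.

Let $U(r,K)$ be the largest possible size of $Z$, with $U(0,K)=1$. When passing to a subset of $Z$, we restrict the segment to its convex hull. Regularity at the endpoints then gives the required norm bound.

For two layers, the output of the first is $K$-kinked. Consecutive points of $Z$ differ in some sign, and at most $K$ neurons contribute. Lemma 2 gives
$$U(2,K)\le1+K+2\lambda^3K.\tag{4}$$
This argument does not use the absence of sparse layers. Taking $K=2n$ and applying Lemma 1 to successive pairs of layers proves $R_\varepsilon(\ell)\lesssim n^{\lceil L/2\rceil}$.

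For the second bound, we need the following proposition.

**Proposition 8 (Few Intervals Involve Many Neurons).** *Let $(K,K')$ be $(n^{3/4},n^{1/2})$ or $(\infty,n^{3/4})$. In an $(r,K)$-configuration, suppose that there are $H$ disjoint intervals $I$ such that more than $K'$ neurons take both signs on $Z\cap I$. Then $H\lesssim n^{r/4+4}$.*

**Proof.** Number the layers $1,\dots,r$. At each neuron of constant sign on $Z$, replace the ReLU by the identity or by zero. This changes nothing on $Z$ and leaves at most $K$ ReLUs. Between points of $Z$, we use this modified network.

*Step 1: selecting points.* In each interval, take the first point $y$ of $Z$. Choose a layer $l'$ containing at least $K'/L$ of the neurons that change sign there. Among these neurons, let $j$ maximize $|z_{l',j}(y)|$. Choose a power of two $a$ such that
$$a/2<|z_{l',j}(y)|\le a.$$
There are $O(n\lambda)$ choices of $(l',j,a)$. Fix the most frequent and let $Y$ be the corresponding set of points, so that $H\lesssim n|Y|$.

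The function $z_{l',j}$ vanishes between any two consecutive points of $Y$. By (1), these points are at least $e^{-C\lambda}$ apart. Put $t=n^2a$. For every $l<l'$, Lemma 4 places $h_l(Y)$ within $t$ of a subspace $E_l$ of dimension at most
$$\rho=L\lambda^2n/K'.$$

*Step 2: a tree of approximations.* We construct a tree with levels $1,\dots,l'$. The nodes at level $l$ are disjoint closed intervals that cover $Y$ and have endpoints in $Y$. Single points are allowed. Each node $I$ carries a $p_I$-kinked curve $g_I$, with $p_I\le K$ and
$$\sup_I\|h_l-g_I\|\le t_l:=52^lt.$$
The root is the convex hull of $Y$, with $g_I=h_1$.

Consider a node $I$ at level $l<l'$. For a triple $y<y'<y''$ in $Y\cap I$, let $\Delta g_I$ be the difference at $y'$ between $g_I$ and its chord from $y$ to $y''$. Call the triple *bad* if $\|\Delta g_I\|>8t_l$.

From left to right, divide $Y\cap I$ into maximal runs containing no bad triple. Each run except the last, together with the next point, contains a bad triple. Select one for each such run. The open intervals spanned by the selected triples are disjoint.

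Divide each run further into $O(\lambda)$ groups. Its endpoints form singleton groups. Group its other points by their nearer endpoint and the dyadic scale of their distance to it. The convex hulls of these groups are the children of $I$.

Let $\bar g$ be the chord of $g_I$ over a run. The coordinates of $\bar g-g_I$ are nonnegative and concave there, and $\|\bar g-g_I\|\le8t_l$ at points of $Y$. On a child, the distances to each end of the run vary by a factor of at most two. Concavity therefore gives
$$\|\bar g-g_I\|\le16t_l\quad\text{throughout each child.}\tag{5}$$

Put $f=W_{l+1}g_I+b_{l+1}$ and $A=W_{l+1}\bar g+b_{l+1}$. On a child $I'$, define $g_{I'}$ by applying the activations of layer $l+1$ to $A$, with one simplification. Replace the ReLU at neuron $i$ by the identity if $f_i>-\varepsilon$ throughout $I'$, and otherwise by zero if $f_i<\varepsilon$ throughout $I'$. The resulting error is at most
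$$3t_l+\sqrt n\,\varepsilon+48t_l\le t_{l+1}.$$
All affine curves used here have norm at most $Cn^2/\varepsilon$, as Definition 2 requires.

Write $c_i=\operatorname{alt}_\varepsilon(f_i)$ on $I$. By construction, coordinate $i$ is kinked in at most $c_i$ children of $I$.

*Step 3: counting nodes.* For a bad triple at level $l$, the vector $\Delta g_I$ lies within $2(t_l+t)\le4t_l$ of $E_l$. Its normalization $u$ therefore satisfies $\|P_{E_l}u\|^2\ge3/4$.

Consider a family of such unit vectors in which each coordinate belongs to at most $c$ supports. Cauchy–Schwarz gives $\sum_u\langle u,x\rangle^2\le c\|x\|^2$ for all $x$. Summing over an orthonormal basis of $E_l$ shows that
$$\text{the family has at most }2c\rho\text{ members.}\tag{6}$$

A coordinate of $g_I$ has at most one kink, so the selected triples of a single node have disjoint supports. By (6), every node has $\lesssim\rho$ children.

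Next consider the selected triples in all children of a node $I$. Coordinate $i$ occurs in at most $c_i$ of their supports. By Lemma 2, at most $\lambda^3p_I$ triples involve a coordinate with $c_i>\lambda^3$. By (6), at most $2\lambda^3\rho$ others remain. Hence $I$ has $\lesssim p_I+\rho$ grandchildren.

Finally, when $K$ is finite, Lemma 2 also gives
$$\sum_{I'\text{ child of }I}p_{I'}\le\lambda^3K+\lambda^3p_I\lesssim K.$$
Let $G_l$ be the number of nodes at level $l$, and set $G_0=G_1=1$. We have shown that
$$G_{l+1}\lesssim\rho G_l,\qquad G_{l+2}\lesssim KG_{l-1}+\rho G_l.\tag{7}$$
If $K'=n^{3/4}$, the first inequality gives $G_l\lesssim n^{l/4}$. If $(K,K')=(n^{3/4},n^{1/2})$, the first gives this bound for $l=2$, and the second propagates it. In either case, there are $\lesssim n^{r/4}$ leaves.

*Step 4: counting points in a leaf.* Fix a leaf of positive length, and let bars denote chords over it. By (5), $\|h_l-\bar h_l\|\le Ct$ for $l<l'$. Hence $\|z_l-\bar z_l\|\le Ct$ for $l\le l'$.

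Let $\Lambda_l$ be the length of the curve $z_l-\bar z_l$, so that $\Lambda_1=0$. If $\varphi$ denotes the coordinatewise activation, then
$$h_l-\bar h_l=[\varphi(z_l)-\varphi(\bar z_l)]+[\varphi(\bar z_l)-\bar h_l].$$
The second bracket has convex coordinates bounded by $Ct$, so its length is at most $Cnt$. The derivative of the first is, almost everywhere,
$$\varphi'(z_l)(z_l-\bar z_l)'+\big(\varphi'(z_l)-\varphi'(\bar z_l)\big)\bar z_l'.$$
Coordinate $i$ of the last term vanishes unless $|\bar z_{l,i}|\le Ct$. Since $\bar z_{l,i}$ is affine, the absolute integral of that coordinate is at most $2Ct$. Thus $\Lambda_{l+1}\le3(\Lambda_l+Cnt)$, and $\Lambda_{l'}\le Cnt$.

The chord of our chosen neuron $z_{l',j}$ has endpoint values in $[-a,a]$. The total variation of this neuron on the leaf is therefore at most $Cnt$. Each gap between consecutive points of $Y$ contributes at least $a/2$, so the leaf contains at most $Cn^3$ points of $Y$. Combining the steps gives $H\lesssim n\cdot n^{r/4}\cdot n^3$. $\square$

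**Completing the proof.** Let $(K,K')$ be either pair in Proposition 8, and let $1\le T\le r$. Group an $(r,K)$-configuration by its patterns in the first $r-T$ layers. There are at most $U(r-T,K)$ groups. By Lemma 1, their convex hulls are disjoint, and the next layer's pre-activation is affine on each.

A group on which at most $K'$ neurons change sign has at most $U(T,K')$ points. There are $\lesssim n^{r/4+4}$ other groups, each with at most $(n+1)^T$ points. Therefore
$$U(r,K)\lesssim U(r-T,K)\,U(T,K')+n^{r/4+T+4}.\tag{8}$$

First take $(K,K')=(n^{3/4},n^{1/2})$ and $T=2$. Equation (4) and induction give
$$U(r,n^{3/4})\lesssim n^{r/4+6}.$$
Next take $(K,K')=(\infty,n^{3/4})$ and $T=\lceil\sqrt L\rceil$. Start with the bound $(n+1)^r$ for $r\le T$. A second induction gives
$$U(r,\infty)\lesssim n^{r/4+6r/T+T+4}.$$

By Lemma 3, every pattern has at most one sparse layer. Splitting at that layer and using Lemma 1, we obtain
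$$R_\varepsilon(\ell)\le U(L,\infty)+\sum_{l=1}^LU(l-1,\infty)\,(n+1)\,U(L-l,\infty)\lesssim n^{L/4+8\sqrt L+11}.$$
Since $\lambda=n^{o(1)}$, this proves Theorem 5(a). The argument never used $d$, $W_1$ or $b_1$. $\square$

## C Proofs of the Lemmas for the Lower Bound

We use the notation of §4.

### C.1 Proof of Lemma 6

Let $\tilde z(x)$ denote the pre-activations of the network with the outputs of $V$ set to zero. Let $D^0$ be its mask at $x_0$, taken to vanish on $V$. Put $\nu=n^{1-\delta/4}$.

**A uniform Jacobian estimate.** We show that, with high probability,
$$\|J_A(D)J_A(D')^T-2I\|\le\tfrac1{10}\tag{9}$$
whenever $|A|\le\nu$ and $D,D'$ each differ from $D^0$ in at most $\nu$ places.

First replace $D^0$ by a deterministic mask $\omega$ that vanishes on $V$ and has $n/2\pm\nu$ ones in each layer. For a unit vector $u$ supported on $A$, backpropagation gives $J_A(D)^Tu=W_1^Ta_1$, where
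$$a_L=u_L,\qquad a_l=u_l+D_lW_{l+1}^Ta_{l+1}.$$
Define $a'_l$ similarly from $u',D'$. The masks $D_l,D_l'$ share $n/2+o(n)$ ones, and $W_{l+1}$ is independent of $a_{l+1},a'_{l+1}$. For any fixed $\zeta>0$, Bernstein's inequality gives
$$\left|\langle a_l,a_l'\rangle-\langle u_l,u_l'\rangle-\langle a_{l+1},a_{l+1}'\rangle\right|\le\zeta$$
except with probability $e^{-cn}$. The same estimate keeps the norms bounded. Since $d\ge n$, multiplication by $W_1^T$ doubles the inner product up to $\zeta$, with the same probability bound. The masks, the sets $A$ and constant-scale nets for $u,u'$ contribute only $e^{O(\nu\log n)}=e^{o(n)}$ choices. Thus (9), centered at $\omega$, fails with probability at most $e^{-cn}$.

To pass to $D^0$, negate the incoming weights, bias and outgoing weights of any neuron outside $V$. In every masked network, this negates that neuron's pre-activation and preserves the others. It also preserves the parameter distribution and the failure event for $\omega$. Almost surely, exactly one of the $2^{nL-|V|}$ combinations of these changes makes $D^0=\omega$. Hence
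$$\mathbb P(D^0=\omega,\ \text{(9) fails})\le2^{-(nL-|V|)}e^{-cn}.$$
Sum over $\omega$. With high probability, $D^0$ has $n/2\pm\nu$ ones in each layer, so (9) follows.

**Solving for the input.** Put $\varrho=n^{(1-\delta)/2}\log n$ and $\mu=n^{-\delta/3}$. Conditional on earlier layers, the coordinates of $\tilde z_l(x_0)$ are independent centered Gaussians with a common variance. By induction and the law of large numbers, these variances lie in $[c,C]$ with high probability. Consequently, with high probability, $\|\tilde z_V(x_0)\|\le\varrho/10$ and at most $C\mu n$ pre-activations lie in $[-2\mu,2\mu]$.

On the ball of radius $\varrho$ about $x_0$, the vector $\tilde z$ moves by at most $C\varrho$. At any point of the ball, all but
$$C\mu n+C\varrho^2/\mu^2=o(\nu)$$
neurons therefore retain their sign and have absolute value greater than $\mu$.

For $|A|\le\nu$ and a target $y\in\mathbb R^A$, consider the iteration
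$$x\longmapsto x+\tfrac12J_A(D^0)^T\big(y-\tilde z_A(x)\big).$$
By (9), each step within the ball reduces the error by a factor of at least $20$. The total distance traveled is at most the initial error.

Start at $x_0$ with $A=V$ and $y=0$. The iteration converges to a point $x_1$. Now enlarge $A$ to include every neuron with $|\tilde z_j(x_1)|\le\mu$. Outside $V$, move the pre-activations of absolute value below $1/n$ to $1/n$. Keep all other coordinates in $A$ fixed. This second iteration travels $O(n^{-1/2})$, so pre-activations outside $A$ remain larger than $\mu/2$ in absolute value.

Call its limit $x^*$. The construction uses no outgoing weights of $V$. Since $\tilde z_V(x^*)=0$, restoring those weights leaves every pre-activation at $x^*$ unchanged. This gives the first two assertions. The third follows from (9), since $|V|=o(\nu)$. $\square$

### C.2 Proof of Lemma 7

Divide the coordinates into $\Gamma$ groups of size $M$. Write each corresponding block of $G$ as $HU$, where $H$ is positive definite and $U$ has orthonormal rows. With high probability, for every block, the singular values of $H$ lie in $[\sqrt M/2,2\sqrt M]$ and
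$$\|U^Ta\|_4^4\le C/M\qquad\text{for all unit vectors }a.\tag{10}$$
For (10), Chevet's inequality bounds the $\ell_2\to\ell_4$ norm of the transposed Gaussian block by $C(M^{1/4}+\sqrt q)$, and $q\le\sqrt M$.

In each group, let $w_j$ denote the relevant part of the original vector. Condition on $G$ and on all the vectors $y_j=Uw_j$. With high probability, $\sum_j\|y_j\|^2\le2Kq$ in each group. The remaining randomness is independent across groups and across $j$.

Substitute $\chi=(\mathbf 1+\tau)/2$ with $\tau\in\{-1,1\}^{\Gamma M}$. We must approximate the fixed vectors $2v_j-\sum_{\text{groups}}Hy_j$ by $\sum_{\text{groups}}HU\operatorname{diag}(\tau)w_j$. We choose the signs one group at a time, using the following claim.

**Claim.** *For one group, fix targets $x_j$ with $r=\sum_j\|x_j\|^2\le Cn^{1-3\delta}$. Let $E_\tau$ be the event that*
$$\|U\operatorname{diag}(\tau)w_j-x_j\|\le n^{-A-1}\qquad\text{for all }j.$$
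*Then $\mathbb P(\bigcup_\tau E_\tau)\ge e^{-\Delta}$, where $\Delta=Cn^{-2\delta}(r+K)$.*

**Proof of the claim.** Put $Q_\tau=U\operatorname{diag}(\tau)U^T$. For uniform signs, (10), Hoeffding's inequality and a net give
$$\mathbb P_\tau(\|Q_\tau\|>u)\le2\cdot9^qe^{-cMu^2}.\tag{11}$$
Call $\tau$ *good* if $\|Q_\tau\|\le C\sqrt{q/M}$, with $C$ chosen so that at least half the sign vectors are good.

Conditionally, $U\operatorname{diag}(\tau)w_j$ is Gaussian with mean $Q_\tau y_j$ and covariance $I-Q_\tau^2$. For good $\tau$, center and whiten these $K$ vectors. On $E_\tau$, their total squared norm is at most $r'=C(r+K)$. Integrating the density over the target balls gives
$$\mathbb P(E_\tau)\ge e^{-r'-CKq\log n}=e^{-o(M)}.$$

The cross-covariance for $\tau,\tau'$ is $Q_{\tau\tau'}-Q_\tau Q_{\tau'}$, where $\tau\tau'$ is the coordinatewise product. For a good pair, the whitened cross-covariance $R$ satisfies
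$$\|R\|\le2\|Q_{\tau\tau'}\|+Cq/M.$$
If $\|R\|\le1/2$, comparison of Gaussian densities yields
$$\frac{\mathbb P(E_\tau\cap E_{\tau'})}{\mathbb P(E_\tau)\mathbb P(E_{\tau'})}\le\exp\left(Kq\|R\|^2+r'\|R\|\right).$$
The first term bounds the determinant factor. The second follows from $\Sigma^{-1}\succeq2I-\Sigma$, applied to the joint covariance. By (11), pairs with $\|R\|>1/2$ form a fraction at most $e^{-cM}$. Their ratio is at most $1/\mathbb P(E_\tau)=e^{o(M)}$, so their contribution is negligible.

Let $Z$ be the average of $\mathbf 1_{E_\tau}/\mathbb P(E_\tau)$ over good $\tau$. Then $\mathbb EZ=1$. An average over good pairs is at most four times the corresponding average over all pairs, for which $\tau\tau'$ is uniform. Since $Kq=o(M)$, integrating (11) gives
$$\log\mathbb EZ^2\le C\left(1+\frac{Kq^2}M+r'\sqrt{\frac qM}+\frac{r'^2}M\right)\le Cn^{-2\delta}(r+K).$$
The inequality $\mathbb P(Z>0)\ge1/\mathbb EZ^2$ proves the claim.

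**Reducing the residual.** The quantity
$$F=\min_\tau\Big(\sum_j\|U\operatorname{diag}(\tau)w_j-x_j\|^2\Big)^{1/2}$$
is a $1$-Lipschitz function of the remaining Gaussian variables. The claim gives $\mathbb P(F\le1)\ge e^{-\Delta}$, so Gaussian concentration gives $\mathbb EF\le1+\sqrt{2\Delta}$. Since $\Delta\to\infty$, we have $F^2\le C\Delta$ with high probability.

Let $r_i$ be the total squared residual after $i$ groups, divided by $M$. Initially, $r_0\le CnK^2/M\le Cn^{1-3\delta}$. Apply the claim to the residual multiplied by the next block's $H^{-1}$. With high probability,
$$r_i\le Cn^{-2\delta}(r_{i-1}+K).$$
After $\Gamma-1$ groups, we have $r_i\le K$.

**The last group.** Now $\Delta=o(K)$. Let $X$ be the largest number of the $K$ target conditions that a single $\tau$ satisfies. Changing one of the independent vectors $w_j$ changes $X$ by at most one. Since $\mathbb P(X=K)\ge e^{-o(K)}$, the bounded differences inequality gives $\mathbb EX\ge K-o(K)$. Applying it again gives $X\ge0.9K$ with high probability. Multiplication by $H$ turns each successful error into at most $2\sqrt M\,n^{-A-1}\le n^{-A}$. $\square$
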